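\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}_{\psi,g}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sign}{sign}

\title{Shifted Multi-Label Residual Weighted Learning\\ Is Minimax Optimal for Combination Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label residual weighted learning (MLRWL) estimates an individualized rule for combining $K$ treatments by minimizing a weighted generalized $\psi$-loss. It is known to be consistent for fixed $K$. We determine its worst-case excess risk and the best excess risk achievable by any method, both up to universal constants. Suppose that every combination has propensity at least $p$ and that the benchmark is a kernel ball of radius $B\ge2$ with free intercepts. With penalty $\lambda$, the excess risk of MLRWL has exact order $\min\{1,\lambda B^2+2^K/(K\lambda np)\}$, whereas the minimax order is $\min\{1,\sqrt{(K+B^2\log K)/(np)}\}$. Thus, at every fixed tuning, MLRWL needs more subjects than necessary by a factor exponential in $K$. We show that a small translation of the $\psi$-loss removes this factor and attains the minimax order, while preserving the difference-of-convex structure. The upper bounds hold for every bounded kernel, and the lower bounds for a class of kernels that includes the Gaussian kernel on $\mathbb R^d$.
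\end{abstract}

\section{Introduction}

Patients with chronic diseases often receive several drugs at once, and the best combination varies between patients. An individualized treatment rule (ITR) selects a combination from pre-treatment covariates. Since $K$ single treatments generate $2^K$ combinations, a trial observes each combination on a small fraction of its subjects. How the required sample size grows with $K$ is therefore a central question for any ITR method.

Indirect ITR methods fit an outcome model and maximize it over treatments \cite{QM}. Direct methods, such as outcome weighted learning \cite{Zhao} and residual weighted learning \cite{Zhou}, solve a weighted classification problem. For two arms, convergence rates of direct kernel methods are available for broad families of convex and non-convex losses \cite{Wang}. For several arms, regret bounds are known for empirical value maximization over classes of finite combinatorial complexity \cite{ZAW} and for randomly perturbed rules \cite{LS}.

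For combination treatments, Liang et al.\ \cite{Liang} use a Hamming surrogate, whose validity depends on interactions being weak, and Xu, Fu and Qu \cite{XFQ} bound the value reduction of an indirect double encoder model. Xu et al.\ \cite{Xu} introduced MLRWL, which needs only $K$ decision functions and permits arbitrary interactions. Their main result on the estimator, Theorem 4.4 of \cite{Xu}, states that its $\psi$-risk converges to the best risk in the kernel class if $\lambda\to0$ and $n\lambda\to\infty$. It gives no rate and treats $K$ as fixed. Rates can be derived from complexity bounds for vector-valued learning, which are polylogarithmic in the number of labels \cite{Lei,Wu}. For maxima of $K$ linear functions, the extra $\log n$ factors in earlier bounds \cite{AK} were recently removed in \cite[Theorem 5.2]{kmeans}. However, when these bounds are applied to an inverse probability weighted loss, they involve at least the second moment of the weights. Under uniform randomization this moment can be $4^K$.

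In this paper, we replace the consistency theorem by matching finite-sample upper and lower bounds. We find the exact worst-case order of the excess risk of MLRWL for every $\lambda$. We also find the minimax order, and attain it with a shifted $\psi$-loss. Under uniform randomization, the numbers of subjects needed to come within a small $\epsilon$ of the best risk in a kernel ball of radius $B\ge 2$ are, up to universal constants,
\[
\underbrace{\frac{4^KB^2}{K\epsilon^2}}_{\text{MLRWL with the best }\lambda}
\qquad\text{and}\qquad
\underbrace{\frac{2^K(K+B^2\log K)}{\epsilon^2}}_{\text{shifted MLRWL, and the minimax order}} .
\]

The gap arises because the $\psi$-loss rewards any positive margin, however small. A flexible rule can reproduce every observed assignment of positive weight with a tiny margin, and so collect all of these large weights. This is a form of the propensity overfitting described in \cite{SJ}. Once tiny margins earn nothing, each decision function is rewarded on only about $np$ subjects. The main technical work is to exploit this sparsity without losing logarithmic factors, although the rewarded subjects depend on the decision function.

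Section 2 fixes the setting. Section 3 presents the shifted loss and its implementation. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Background}

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathcal X$ is a covariate, $A\in\cA=\{-1,1\}^K$ is a combination treatment, and larger outcomes $Y$ are preferred. Write $\pi(a|x)>0$ for the propensity score. Under the usual consistency and no-confounding assumptions, the value of a rule $d$ is $\mathcal V(d)=\E[g(X)+\tau_{d(X)}(X)]$, where
\[
g(x)=2^{-K}\sum_{a\in\cA}\E[Y|X=x,A=a],\qquad \tau_a(x)=\E[Y|X=x,A=a]-g(x).
\]
An optimal rule $d^*$ maximizes $\tau_a(x)$ over $a$. As in Theorem 4.4 of \cite{Xu}, the residual weight $w=\{Y-g(X)\}/\pi(A|X)$ is available to the learner.

For $z\in\mathbb R^K$ let $T_s(z)=\max(s-z^{(1)},\dots,s-z^{(K)},0)$. The generalized $\psi$-loss of \cite{Xu} and its risk are
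\[
\psi(z)=T_1(z)-T_0(z)=1-\phi\big(\min_kz^{(k)}\big),\qquad \cR(f)=\E[w\,\psi(A\odot f(X))].
\]
Here $\phi(t)=\min\{1,\max(t,0)\}$, $f:\mathcal X\to\mathbb R^K$, and $\odot$ is the coordinatewise product. Let $\cR^*$ be the infimum of $\cR$ over measurable $f$. We set $\sign(0)=1$.

Let $\mathcal K$ be a measurable kernel with $\mathcal K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The class $\cF$ consists of the functions $f=h+b$, regarded as pairs $(h,b)\in\mathcal H^K\times\mathbb R^K$. Put $\|h\|^2=\sum_k\|h^{(k)}\|_{\mathcal H}^2$ and $\cF_B=\{f\in\cF:\|h\|\le B\}$. The intercept $b$ is never restricted.

Our upper bounds use only the following condition, for some $p\in(0,1]$:
\begin{equation}\label{W}
|w|\le1/p,\qquad \E[\,|w|\,\I(A=a)\mid X]\le1\quad\text{for all }a\in\cA. \tag{W}
\end{equation}
For $0<p\le2^{-K}$, let $\mathcal P(p)$ be the set of distributions with $|Y-g(X)|\le1$ and $\pi(a|x)\ge p$ for all $a,x$. These distributions satisfy \eqref{W}. The assumption $|w|\le M$ of \cite{Xu} also gives \eqref{W}, with $p=1$, once $Y$ is divided by $M$. Throughout,
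\[
N=np,\qquad \ell=\log(eK).
\]
The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Methodology}

\subsection{Shifted Multi-Label Residual Weighted Learning}

For $\gamma\in[0,1]$, define the shifted loss
\[
\psi_\gamma(z)=T_{1+\gamma}(z)-T_\gamma(z)=1-\phi\big(\min_kz^{(k)}-\gamma\big).
\]
A subject now earns a reward only if all $K$ margins exceed $\gamma$. Let $\hat f_{\lambda,\gamma}$ be any measurable choice of minimizer over $\cF$ of
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^nw_i\,\psi_\gamma(A_i\odot f(X_i))+\frac\lambda2\|h\|^2 .
\end{equation}
The choice $\gamma=0$ is MLRWL. We propose
\begin{equation}\label{gam}
\gamma_\lambda=\min\Big\{1,\frac{C_0\,\ell}{\lambda N}\Big\},
\end{equation}
where $C_0$ is a universal constant fixed in Appendix \ref{sec:oracle}. Ramp losses with an adjustable truncation point are familiar from robust classification \cite{WL}. Here the truncation is moved to a positive margin in order to control the weights. Both estimators will be evaluated by the original risk $\cR$.

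To turn $f$ into a recommendation, let $m_f(x)=\min\{1,\min_k|f^{(k)}(x)|\}$. The rule $d_f$ assigns $\sign f(x)$ with probability $m_f(x)$, and a uniformly drawn combination otherwise. Proposition \ref{prop:value} explains this choice.

\subsection{Algorithm and Implementation}

Truncating $b^{(k)}$ so that $|b^{(k)}|\le2+\|h^{(k)}\|_{\mathcal H}$ changes no loss value. Together with the representer theorem and the boundedness of the loss, this reduces \eqref{obj} to a continuous problem on a compact set, so a minimizer exists. Since $T_{1+\gamma}$ and $T_\gamma$ are convex, the difference-of-convex algorithm of \cite{Xu} still applies. Each iteration solves a quadratic program of the same size, in which the slack variables satisfy
\[
s_i\ge\gamma+\I(w_i\ge0)-A_i^{(k)}f^{(k)}(X_i)\quad(k=1,\dots,K),\qquad s_i\ge0 .
\]
The subgradient of the concave part is taken with the same shifted thresholds. Our theory, like that of \cite{Xu}, concerns global minimizers.

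\section{Theoretical Properties}

We first relate the $\psi$-risk to the value. We then give an oracle inequality, followed by two theorems showing that it is sharp.

\begin{proposition}\label{prop:value}
Under \eqref{W}, every measurable $f$ satisfies
\[
\mathcal V(d^*)-\mathcal V(d_f)=\cR(f)-\cR^*,\qquad
\mathcal V(d^*)-\mathcal V(\sign f)\le2^K\{\cR(f)-\cR^*\}.
\]
The constant $2^K$ cannot be reduced.
\end{proposition}

The excess $\psi$-risk is thus exactly the value lost by $d_f$. Theorem 4.3 of \cite{Xu} states the second inequality with constant one. The example in Appendix \ref{sec:value} shows that this constant has to be corrected, and we do not use that theorem.

Our main upper bound covers both estimators.

\begin{theorem}\label{thm:oracle}
Assume \eqref{W}, and let $K,n\ge1$ and $\lambda,t>0$. Let
\[
(\gamma,D)=\big(0,\;2^K/K\big)\qquad\text{or}\qquad(\gamma,D)=\big(\gamma_\lambda,\;\log(eK)\big).
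\]
Then, with probability at least $1-e^{-t}$,
\[
\cR(\hat f_{\lambda,\gamma})\le\inf_{f=h+b\in\cF}\big\{\cR(f)+\lambda\|h\|^2\big\}+C\bigg(\frac{D}{\lambda np}+\sqrt{\frac{K+t}{np}}\bigg).
\]
\end{theorem}

Fix the distribution, take $t=2\log n$, and let $\lambda\to0$ and $n\lambda\to\infty$. The Borel--Cantelli lemma gives $\cR(\hat f_{\lambda,\gamma})\to\inf_{\cF}\cR$ almost surely. For $\gamma=0$ this is Theorem 4.4 of \cite{Xu}. The proof also applies to weights $\hat w$ that are fitted on an independent sample and satisfy \eqref{W}. Passing from their risk to $\cR$ adds $2\E\max_a|\E[(\hat w-w)\I(A=a)|X]|$ to the bound.

For the lower bounds, call $\mathcal K$ \emph{rich} if for every $m$ there are $m$ points whose Gram matrix has all its eigenvalues in $[0.9,1.1]$. The Gaussian kernel on $\mathbb R^d$ is rich, as is the linear kernel on the unit ball of an infinite-dimensional separable Hilbert space. Define the worst-case excess risk of an estimator by
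\[
\mathcal E_B(\hat f)=\sup_{P\in\mathcal P(p)}\Big\{\E\,\cR(\hat f)-\inf_{f\in\cF_B}\cR(f)\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\mathcal K$ be rich, $K\ge2$, $0<p\le2^{-K}$, $n\ge1$ and $B\ge0$. Then
\[
\inf_{\hat f}\mathcal E_B(\hat f)\asymp\min\bigg\{1,\sqrt{\frac{K+B^2\log K}{np}}\bigg\}.
\]
The infimum ranges over all estimators, which may use $g$ and $\pi$ and need not take values in $\cF$. The order is attained by $\hat f_{\lambda,\gamma_\lambda}$ with $\lambda=\sqrt{\ell/N}/\max(B,1)$.
\end{theorem}

The term $K$ is the cost of finding the best fixed combination, and $B^2\log K$ is the cost of personalization. The next theorem shows that the original estimator cannot achieve this order.

\begin{theorem}\label{thm:exact}
In the setting of Theorem \ref{thm:minimax}, let $B\ge2$. For every $\lambda>0$ and every choice of minimizer,
\[
\mathcal E_B(\hat f_{\lambda,0})\asymp\min\bigg\{1,\;\lambda B^2+\frac{2^K}{K\lambda np}\bigg\}.
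\]
Consequently, $\inf_{\lambda>0}\mathcal E_B(\hat f_{\lambda,0})\asymp\min\{1,B\sqrt{2^K/(Knp)}\}$.
\end{theorem}

Theorem \ref{thm:exact} turns the sufficient condition of \cite{Xu} into a necessary and sufficient one. If $K,p,B$ and $\lambda$ vary with $n$, then $\mathcal E_B(\hat f_{\lambda,0})\to0$ exactly when $\lambda B^2\to0$ and $\lambda npK/2^K\to\infty$. In every distribution used for our lower bounds, $\cF_B$ contains a function with risk $\cR^*$. By Proposition \ref{prop:value}, Theorems \ref{thm:minimax} and \ref{thm:exact} therefore also give the exact order of the worst-case value lost by $d_{\hat f}$ over such well-specified distributions.

\section{Conclusion and Discussion}

We have determined, up to universal constants, the worst-case excess risk of MLRWL and the minimax excess risk for combination treatments. The two differ by a factor exponential in $K$, and shifting the loss closes the gap.

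Several questions remain. The lower bounds are dimension-free worst cases, so faster rates are possible for kernels of low effective dimension or under restrictions on the interactions. The optimal $\lambda$ depends on $B$, and we have neither optimized $C_0$ nor studied the method numerically. For the deterministic rule $\sign\hat f$, our value bounds carry the factor $2^K$ of Proposition \ref{prop:value}, and we do not know its exact rate. Finally, it is open whether the stationary points found by the difference-of-convex algorithm have the same guarantees as global minimizers.

\appendix
\section{Proofs}

The upper bound draws on several earlier ideas. Appendix \ref{sec:count} uses the Gaussian perturbation argument for margin bounds \cite{LST}. Appendix \ref{sec:approx} decomposes a distribution into concentrated pieces at a small information cost, in the spirit of \cite{Austin,Eldan}, and sums the scales as in Talagrand's treatment of ellipsoids \cite{Tal}. Appendix \ref{sec:dev} chains information bounds, following \cite{AB,AAV}. For unweighted maxima of linear functions, the factor $\sqrt{\log K}$ is due to \cite{kmeans}, whose proof also approximates the maximizer in several steps. We give a self-contained argument, since we must also handle sparse weights, changing sign patterns and free intercepts.

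For $v\in\mathbb R^K$ and $a\in\cA$, put $m(v)=\min_k|v^{(k)}|$ and
\[
\Lambda_a(v)=\min\big\{2,(\min_ka^{(k)}v^{(k)})_+\big\}=\min\{2,m(v)\}\,\I(a=\sign v),\qquad
\Phi_a^\gamma(v)=\phi(\Lambda_a(v)-\gamma).
\]
Then $\psi_\gamma(a\odot v)=1-\Phi_a^\gamma(v)$. Each $\Lambda_a$ is $1$-Lipschitz in the maximum norm, and $\Lambda_a(v)\ne0$ for at most one $a$. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. Matrices carry the Frobenius norm.

\subsection{Proof of Proposition \ref{prop:value}}\label{sec:value}

Since $\sum_a\tau_a=0$, we have $\E w=0$ and
\begin{equation}\label{riskid}
\cR(f)=-\E\sum_a\tau_a(X)\Phi_a^0(f(X))=-\E[m_f(X)\tau_{\sign f(X)}(X)]=\E g(X)-\mathcal V(d_f).
\end{equation}
Let $\tau^*=\max_a\tau_a\ge0$. Then $\cR^*=-\E\tau^*(X)$, attained at $f=d^*$, which proves the identity.

Let $m\in[0,1]$. If $\tau_a\ge0$, then $\tau^*-\tau_a\le\tau^*-m\tau_a$. If $\tau_a<0$, then $-\tau_a\le(2^K-1)\tau^*$, so $\tau^*-\tau_a\le2^K\tau^*\le2^K(\tau^*-m\tau_a)$. This proves the inequality.

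For sharpness, let $\tau_{a_0}=-(2^K-1)\delta$ for one $a_0$ and $\tau_a=\delta$ otherwise, with $\delta>0$ small. For $f\equiv\epsilon a_0$ with $0<\epsilon\le1$, the rule $\sign f$ loses $2^K\delta$, while $\cR(f)-\cR^*=\delta\{1+\epsilon(2^K-1)\}$. Let $\epsilon\downarrow0$. \qed

\subsection{Counting the Rewarded Subjects}\label{sec:count}

In Appendices \ref{sec:count}--\ref{sec:dev} we fix $B$ and, except in the statement of Proposition \ref{prop:dev}, condition on $X_1,\dots,X_n$. Project onto the span of the $\mathcal K(X_i,\cdot)$ and truncate the intercepts as in Section 3.2. We may then write $f(X_i)$ as $f(x_i)=Wx_i+b$, where the $x_i$ are fixed Euclidean vectors of norm at most one and $(W,b)$ lies in
\[
\Theta=\{(W,b):\|W\|\le B,\ \|b\|_1\le3K+B^2\}.
\]
Put $u_i=pw_i$. The pairs $(A_i,u_i)$ are independent, with $|u_i|\le1$ and $\E|u_i|\I(A_i=a)\le p$. Let $\varepsilon_i$ be independent random signs, and let $Z=(A_i,u_i,\varepsilon_i)_{i\le n}$. Call a random pair $f=(W,b)$, with any dependence on $Z$, \emph{admissible} if $\E\|W\|^2\le B^2$ and $\|b\|_1\le3K+B^2$. Define
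\[
\cN_f(s)=\E\sum_i|u_i|\,\I\{\Lambda_{A_i}(f(x_i))>s\},\qquad \kappa_s=K\log(4/s).
\]

We use a standard consequence of the Donsker--Varadhan formula and Jensen's inequality. If $\E e^{F(\vartheta,Z)}\le1$ for each fixed $\vartheta$, $Q_0$ is a fixed distribution and $Q$ is a random one, then
\begin{equation}\label{DV}
\E\int F(\vartheta,Z)\,Q(d\vartheta)\le\E\,\KL(Q\|Q_0).
\end{equation}
In particular, $\E F(V,Z)\le I(V;Z)$ for every finite-valued $V$.

\begin{lemma}\label{lem:count}
Let $f,f'$ be admissible, $s\in(0,2]$, $\delta\in(0,1]$, and $\xi_{ia}=|\Lambda_a(f(x_i))-\Lambda_a(f'(x_i))|$. Then
\begin{align}
\E\sum_i|u_i|\I(\xi_{iA_i}>s)&\le C\Big\{p\,\E\sum_{i,a}\I(\xi_{ia}>s/5)+N\delta+\frac{B^2\log(eK/\delta)}{s^2}+\kappa_s\Big\},\label{c1}\\
\cN_f(s)&\le C\{N+B^2\ell/s^2+\kappa_s\},\label{c2}\\
\cN_f(s)&\le C\{N2^Ke^{-K/16}+B^2/(Ks^2)+\kappa_s\}.\label{c3}
\end{align}
\end{lemma}

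\begin{proof}
For a fixed $S\subset\cA$ and $\theta>0$, convexity gives $\E e^{\theta|u_i|\I(A_i\in S)}\le\exp\{(e^\theta-1)p|S|\}$. Hence, if $\vartheta$ is drawn from $Q$ and the sets $S_i\subset\cA$ depend only on $\vartheta$, then \eqref{DV} yields
\begin{equation}\label{PB}
\theta\,\E\sum_i|u_i|\I(A_i\in S_i)\le(e^\theta-1)p\,\E\sum_i|S_i|+\E\,\KL(Q\|Q_0).
\end{equation}
Let $\tilde f$ be obtained from $f$ by adding independent centered Gaussian noise of variance $\sigma^2$ to each entry of $W$, and independent uniform noise on $[-s/10,s/10]$ to each entry of $b$. Let $Q$ be its law given $f$. Under $Q_0$, let $W$ have the law of the Gaussian noise, and let $b$ independently have density $2^{-K}e^{-\|b\|_1}$. Then
\begin{equation}\label{KLb}
\E\,\KL(Q\|Q_0)\le\frac{B^2}{2\sigma^2}+K\log\frac{10}s+\E\|b\|_1+K\le\frac{B^2}{2\sigma^2}+B^2+C\kappa_s .
\end{equation}

For \eqref{c1}, take $\sigma^2=s^2/\{200\log(8K/\delta)\}$ and perturb $f$ and $f'$ independently, so that the two divergences add. Let $\tilde\xi_{ia}$ be the perturbed differences. Fix $i$ and condition on $(Z,f,f')$. With probability at least $1-\delta/2$, both perturbations at $x_i$ have maximum norm at most $s/5$, and then $|\tilde\xi_{ia}-\xi_{ia}|\le2s/5$ for all $a$. The set $S_i=\{a:\tilde\xi_{ia}>3s/5\}$ has at most two elements. Its conditional expected size is therefore at most $\sum_a\I(\xi_{ia}>s/5)+\delta$. If $\xi_{iA_i}>s$, it contains $A_i$ with conditional probability at least $1/2$. Now \eqref{PB} with $\theta=1$ and \eqref{KLb} give \eqref{c1}. Taking $f'=0$ and $\delta=1$ gives \eqref{c2}.

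For \eqref{c3}, take $\sigma=s/4$, and let $S_i$ be the Hamming ball of radius $K/4$ around $\sign\tilde f(x_i)$. Hoeffding's inequality gives $|S_i|\le2^Ke^{-K/8}$. Suppose that $\Lambda_{A_i}(f(x_i))>s$. By Chebyshev's inequality, each coordinate of $\sign\tilde f(x_i)$ differs from that of $A_i$ with conditional probability at most $\sigma^2/(0.9s)^2<1/8$. By Markov's inequality, $A_i\in S_i$ with conditional probability at least $1/2$. Apply \eqref{PB} with $\theta=K/16$ and use $e^\theta-1\le\theta e^\theta$.
\end{proof}

\subsection{Approximating a Random Decision Function}\label{sec:approx}

\begin{lemma}\label{lem:dec}
Let $f$ be a finite-valued random variable, let $W$ be a function of $f$ with values in a Euclidean space, and let $\rho>0$. There is a finite-valued $U$, generated from $f$ by a Markov kernel, such that $M=\E[W|U]$ satisfies
\[
2\rho^2I(f;U)\le\E\|M\|^2-\|\E W\|^2,\qquad \E[e^{\langle\theta,W-M\rangle}|U]\le e^{\rho^2\|\theta\|^2/2}\quad\text{for all }\theta .
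\]
\end{lemma}

\begin{proof}
For a law $\nu$ on the range of $f$, put $F(\nu)=\|\E_\nu W\|^2+2\rho^2H(\nu)$. Among all finite mixture representations $\sum_u\alpha_u\nu_u$ of the law of $f$, with $\alpha_u>0$, choose one that maximizes $\sum_u\alpha_uF(\nu_u)$. The maximum exists because the convex hull of the graph of $F$ is compact. Let $U$ be the mixture label. Comparison with the one-component representation gives the first inequality.

Let $\nu$ be a component and $\nu'\ll\nu$. For small $\alpha>0$, $\nu_\alpha=(\nu-\alpha\nu')/(1-\alpha)$ is a law with the same support as $\nu$. Maximality gives $\alpha F(\nu')+(1-\alpha)F(\nu_\alpha)\le F(\nu)$. Differentiating at $\alpha=0$, we obtain
\[
0\ge F(\nu')-F(\nu)-\langle\nabla F(\nu),\nu'-\nu\rangle=\|\E_{\nu'}W-\E_\nu W\|^2-2\rho^2\KL(\nu'\|\nu).
\]
Therefore
\[
\log\E_\nu e^{\langle\theta,W-\E_\nu W\rangle}=\max_{\nu'\ll\nu}\big\{\langle\theta,\E_{\nu'}W-\E_\nu W\rangle-\KL(\nu'\|\nu)\big\}\le\rho^2\|\theta\|^2/2.\qedhere
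\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $f=(W,b)$ be admissible and finite-valued, and let $J\ge0$. There are admissible finite-valued $f_0,\dots,f_J$, jointly independent of $Z$ given $f$, such that
\[
\sum_{j=0}^J4^{-j}I_j\le C(K+B^2\ell),\qquad\sum_{j=0}^J4^j\Delta_j^2\le C,
\]
where $I_j=I(f;f_0,\dots,f_j)$ and $\Delta_j^2=n^{-1}\E\sum_{i,a}\{\Lambda_a(f(x_i))-\Lambda_a(f_j(x_i))\}^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Choose coordinates in which $n^{-1}\sum_ix_ix_i^\top$ is diagonal, with entries $\mu_q$. Then $\sum_q\mu_q\le1$. Let $W_q\in\mathbb R^K$ be the $q$th column of $W$ and $\beta_q^2=\E\|W_q\|^2$, so that $\sum_q\beta_q^2\le B^2$. Put $\rho_j=2^{-j}/\sqrt\ell$. At level $j$, call column $q$
\[
\text{\emph{small} if }\beta_q\le\rho_j,\qquad\text{\emph{medium} if }\rho_j<\beta_q\le K\rho_j,\qquad\text{\emph{large} if }t_{jq}:=\frac{\beta_q}{K\rho_j}>1.
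\]
This classification is deterministic. Round the entries of each large column toward zero on the grid of mesh $\rho_j/(\sqrt Kt_{jq})$. Round the entries of $b$ toward zero on the grid of mesh $4^{-j}$. Let $R_j$ collect these rounded values.

Define $V_j=(R_0,U_0,\dots,R_j,U_j)$ recursively, where $U_j$ is obtained by applying Lemma \ref{lem:dec} with $\rho_j$ to the conditional law of $f$ given $(V_{j-1},R_j)$. Put $M_j=\E[W|V_j]$ and $M_{-1}=\E W$. By that lemma and Jensen's inequality,
\begin{equation}\label{sg}
\begin{aligned}
2\rho_j^2I(f;U_j|V_{j-1},R_j)&\le\E\|M_j\|^2-\E\|M_{j-1}\|^2,\\
\E[e^{\langle\theta,W-M_j\rangle}|V_j]&\le e^{\rho_j^2\|\theta\|^2/2}.
\end{aligned}
\end{equation}
Let $f_j$ have the rounded intercept, the rounded large columns, the medium columns of $M_j$, and zero small columns. It is a function of $V_j$, and it is admissible by Jensen's inequality.

\emph{Step 2: information.} A random vector in $\mathbb Z^K$ with expected $1$-norm at most $Ky$ has entropy at most $K\{1+\log(3+2y)\}$. This follows by comparison with the law proportional to $e^{-\|z\|_1/(1+y)}$. The rounded intercept at level $j$ thus has entropy at most $C\{K(j+1)+B^2\}$. For a large column we may take $y=Kt_{jq}^2$, so $4^{-j}$ times its entropy is at most
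\[
\frac{\ell\beta_q^2}{K^2t_{jq}^2}\,K\{1+\log(3+2Kt_{jq}^2)\}\le\frac{C\ell\beta_q^2}{t_{jq}} .
\]
Since $t_{jq}$ doubles with $j$, it follows that $\sum_j4^{-j}H(R_j)\le C(K+B^2\ell)$. The first inequality in \eqref{sg} telescopes to $\sum_j4^{-j}I(f;U_j|V_{j-1},R_j)\le B^2\ell/2$. The chain rule gives
\[
I_j\le I(f;V_j)\le\sum_{l\le j}\{H(R_l)+I(f;U_l|V_{l-1},R_l)\},
\]
and the first claim follows by exchanging the order of summation.

\emph{Step 3: coordinate errors.} Let $\Pi_j$ project onto the coordinates that are medium at level $j$. Write
\[
e_j(x)=f(x)-f_j(x)=\zeta_j(x)+e_j'(x),\qquad\zeta_j(x)=(W-M_j)\Pi_jx .
\]
Because the second moment matrix of the $x_i$ is diagonal,
\[
\frac{4^j}n\sum_i\E\|e_j'(x_i)\|_\infty^2\le\frac2\ell\sum_{q\text{ small}}\frac{\mu_q\beta_q^2}{\rho_j^2}+\frac2\ell\sum_{q\text{ large}}\frac{\mu_q}{t_{jq}^2}+2\cdot4^{-j}.
\]
For each $q$, the sums over $j$ are geometric. Hence
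\begin{equation}\label{eprime}
\frac1n\sum_i\sum_j4^j\,\E\|e_j'(x_i)\|_\infty^2\le C .
\end{equation}

Fix $x$ with $\|x\|\le1$, and put $c_j=\|\Pi_jx\|\le1$. A column is medium at no more than $1+\log_2K\le2\ell$ levels, so $\sum_jc_j^2\le2\ell$. Set $M_{J+1}=W$. For integers $s\ge0$, let
\[
G_{jsk}=\{(M_{j+s+1}-M_{j+s})\Pi_jx\}^{(k)}/\rho_{j+s}\quad\text{if }j+s\le J,
\]
and let $G_{jsk}=0$ otherwise. For $j+s\le J$, \eqref{sg} and Jensen's inequality give $\E[e^{yG_{jsk}}|V_{j+s}]\le e^{y^2c_j^2/2}$ for all real $y$. Integrating $y$ against the centered normal law of variance $1/2$ gives
\[
\E[e^{G_{jsk}^2/4}|V_{j+s}]\le(1-c_j^2/2)^{-1/2}\le e^{c_j^2/2}.
\]
For fixed $s$ and $k$, successive conditioning yields $\E\exp(\sum_jG_{jsk}^2/4)\le e^\ell$. Consequently $\E\max_k\sum_jG_{jsk}^2\le4(\ell+\log K)\le8\ell$. Since $\zeta_j^{(k)}(x)=\rho_j\sum_s2^{-s}G_{jsk}$, the Cauchy--Schwarz inequality gives
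\[
\E\max_k\sum_j4^j\zeta_j^{(k)}(x)^2\le\frac2\ell\sum_s2^{-s}\,\E\max_k\sum_jG_{jsk}^2\le32 .
\]
Next, let $k_j(x)$ be the first index minimizing $|f_j^{(k)}(x)|$. It is a function of $V_j$, so \eqref{sg} gives
\[
\sum_j4^j\,\E\,\zeta_j^{(k_j(x))}(x)^2\le\sum_j4^j\rho_j^2c_j^2\le2 .
\]
Put $S(x)=\max_k\sum_j4^je_j^{(k)}(x)^2$. The last two displays and \eqref{eprime} show that
\begin{equation}\label{Sb}
\frac1n\sum_i\E\Big[S(x_i)+\sum_j4^je_j^{(k_j(x_i))}(x_i)^2\Big]\le C .
\end{equation}

\emph{Step 4: errors in $\Lambda$.} Fix $x$ and suppress it from the notation. Let $v=f(x)$ and $v_j=f_j(x)$, and let $k_*$ minimize $|v^{(k)}|$. Then $|m(v)-m(v_j)|\le\max\{|e_j^{(k_*)}|,|e_j^{(k_j)}|\}$. If $\sign v=\sign v_j$, then $\sum_a\{\Lambda_a(v)-\Lambda_a(v_j)\}^2\le\{m(v)-m(v_j)\}^2$. Otherwise $\|e_j\|_\infty\ge m(v)$, and the sum is at most $m(v)^2+m(v_j)^2\le3m(v)^2+2\{m(v)-m(v_j)\}^2$. In both cases,
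\[
\sum_a\{\Lambda_a(v)-\Lambda_a(v_j)\}^2\le2(e_j^{(k_*)})^2+2(e_j^{(k_j)})^2+3m(v)^2\,\I\{\|e_j\|_\infty\ge m(v)\}.
\]
Multiply by $4^j$ and sum over $j$. The first term contributes at most $2S$, because $k_*$ does not depend on $j$. If $j_*$ is the last level at which the indicator equals one, the third term contributes at most $4\cdot4^{j_*}\|e_{j_*}\|_\infty^2\le4S$. The second claim now follows from \eqref{Sb}.
\end{proof}

\subsection{A Uniform Deviation Bound}\label{sec:dev}

Let $P_n$ be the empirical measure and
\[
\Omega_\gamma(B)=\sup_{f\in\cF_B}\big|(P_n-P)\,w\,\Phi_A^\gamma(f(X))\big| .
\]

\begin{proposition}\label{prop:dev}
Assume \eqref{W} and $K\le N$. Let $\gamma\in[0,1]$ and $r=\sqrt{(K+B^2\ell)/N}$. For a universal constant $C_1$,
\[
\E\,\Omega_\gamma(B)\le C_1\bigg[r+\min\bigg\{\frac{B^2\ell}{N\gamma},\;B\sqrt{\frac{2^K}{KN}}\bigg\}\bigg],
\]
where the first entry of the minimum is $+\infty$ if $\gamma=0$.
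\end{proposition}

\begin{proof}
Put $\Psi_\gamma(f)=\sum_i\varepsilon_iu_i\Phi_{A_i}^\gamma(f(x_i))$. Since $\Psi_\gamma(0)=0$, symmetrization gives $\E\,\Omega_\gamma(B)\le4N^{-1}\E\sup_\Theta\Psi_\gamma$. Condition on the covariates. By continuity and monotone convergence, it suffices to bound $\E\Psi_\gamma(f)$, where $f=f(Z)$ maximizes $\Psi_\gamma$ over an arbitrary finite subset of $\Theta$.

\emph{Case 1: $r\le\gamma\le1$.} We show that every finite-valued admissible $f$ satisfies
\begin{equation}\label{case1}
\E\Psi_\gamma(f)\le CNr .
\end{equation}
Let $J\ge0$ be the least integer with $2^{-J}\le r$. Take $f_0,\dots,f_J$ from Lemma \ref{lem:approx}, and set $f_{-1}=0$ and $f_{J+1}=f$. Then $\Delta_{-1}^2\le4$ and $\Delta_{J+1}=0$. For $0\le j\le J+1$, define
\[
\chi_{ij}=\Phi_{A_i}^\gamma(f_j(x_i))-\Phi_{A_i}^\gamma(f_{j-1}(x_i)),\qquad\theta_j=r4^j,\qquad L_j(y)=\min(\theta_jy^2,y).
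\]
Note that $4/r\le\theta_{J+1}\le16/r$. Since $\gamma\ge r$, inequality \eqref{c2} gives
\begin{equation}\label{supp}
\E\sum_i|u_i|\I(\chi_{ij}\ne0)\le\cN_{f_j}(r)+\cN_{f_{j-1}}(r)\le CN .
\end{equation}
This is the step that uses the shift.

For $j\le J$, apply \eqref{DV} to $\sum_i\{\theta_j\varepsilon_iu_i\chi_{ij}-\log\cosh(\theta_ju_i\chi_{ij})\}$, with $V=(f_{j-1},f_j)$. Data processing gives $I(V;Z)\le I_j$. Since $\log\cosh y\le\min(y^2,|y|)$ and $|u_i|\le1$, we obtain
\[
\E\sum_i\varepsilon_iu_i\chi_{ij}\le\frac{I_j}{\theta_j}+\E\sum_i|u_i|L_j(|\chi_{ij}|).
\]
For $j=J+1$, use $y\le L_{J+1}(y)+r\,\I(y>0)$ and \eqref{supp}. Lemma \ref{lem:approx} gives $\sum_{j\le J}I_j/\theta_j\le CNr$. Hence
\begin{equation}\label{chain}
\E\Psi_\gamma(f)\le CNr+\sum_{j=0}^{J+1}\E\sum_i|u_i|L_j(|\chi_{ij}|).
\end{equation}

For $0\le y\le2$,
\[
L_j(y)\le\theta_jr^2\,\I(y>0)+2\int_r^2\min(\theta_js,1)\,\I(y>s)\,ds .
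\]
Apply \eqref{c1} to the pair $(f_j,f_{j-1})$ with $\delta=(r/s)^2$. For this pair, $|\chi_{ij}|\le\xi_{iA_i}$ and $p\,\E\sum_{i,a}\xi_{ia}^2\le2N(\Delta_j^2+\Delta_{j-1}^2)$. The last three terms in \eqref{c1} sum to at most $CN(r/s)^2\log(es/r)$. Using \eqref{supp} and $\int_0^\infty s\,\I(\xi>s/5)\,ds=25\xi^2/2$, we get
\[
\E\sum_i|u_i|L_j(|\chi_{ij}|)\le CN\Big\{\theta_j(r^2+\Delta_j^2+\Delta_{j-1}^2)+\int_r^2\min(\theta_js,1)\frac{r^2}{s^2}\log\frac{es}r\,ds\Big\}.
\]
By Lemma \ref{lem:approx} and $\sum_j\theta_j\le C/r$, the first term in braces sums over $j$ to at most $Cr$. For $s\ge r$ we have $\sum_{j\le J+1}\min(\theta_js,1)\le C\log(es/r)$. The integrals therefore sum to at most $C\int_r^\infty(r/s)^2\log^2(es/r)\,ds\le Cr$. Together with \eqref{chain}, this proves \eqref{case1}.

\emph{Case 2: $\gamma<r$.} Note that $\Phi_a^\gamma=\int_\gamma^{\gamma+1}\I(\Lambda_a>s)\,ds$. If $r\le1$, then $0\le\Phi_a^\gamma-\Phi_a^r\le\int_\gamma^r\I(\Lambda_a>s)\,ds$, and \eqref{case1} applies to $\Psi_r$. If $r>1$, then $\Phi_a^\gamma\le\int_\gamma^2\I(\Lambda_a>s)\,ds$. In both cases, with $\bar r=2\min(r,1)$,
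\[
\E\Psi_\gamma(f)\le CNr+\int_\gamma^{\bar r}\cN_f(s)\,ds .
\]
Since $K\le N$, we have $\int_0^{\bar r}(N+\kappa_s)\,ds\le C(Nr+K)\le CNr$. Thus \eqref{c2} bounds the integral by $C(Nr+B^2\ell/\gamma)$.

For the other bound, combine \eqref{c2}, \eqref{c3} and $\cN_f(s)\le\E\sum_i|u_i|\le N2^K$ to get
\[
\cN_f(s)\le C\Big[N+\kappa_s+\min\Big\{\frac{B^2\ell}{s^2},N2^Ke^{-K/16}\Big\}+\min\Big\{\frac{B^2}{Ks^2},N2^K\Big\}\Big].
\]
Now $\int_0^\infty\min(\alpha/s^2,\beta)\,ds=2\sqrt{\alpha\beta}$ and $\ell e^{-K/16}\le C/K$. So the integral is also at most $C(Nr+B\sqrt{N2^K/K})$. Dividing by $N$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:oracle}

Set $C_0=64C_1$ in \eqref{gam}, and let $\eta=\gamma+D/(\lambda N)+\sqrt{(K+t)/N}$. Since $\gamma\le C_0D/(\lambda N)$, it suffices to prove the inequality with remainder $C\eta$. Put $\mathcal U_\gamma(f)=\E[w\Phi_A^\gamma(f(X))]$. Only $A=\sign f(X)$ contributes to this expectation, so \eqref{W} gives
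\begin{equation}\label{basic}
|\mathcal U_0(f)|\le1,\qquad|\mathcal U_\gamma(f)-\mathcal U_0(f)|\le\gamma,\qquad\E[w^2\Phi_A^\gamma(f(X))^2]\le1/p .
\end{equation}
As $\cR=\E w-\mathcal U_0$, the theorem is trivial if $\eta\ge1$. Assume $\eta<1$. Then $K\le N$, and $\gamma=C_0\ell/(\lambda N)$ in the shifted case. Proposition \ref{prop:dev}, the arithmetic--geometric mean inequality and $\ell\le C2^K/K$ give, in both cases,
\[
2\E\,\Omega_\gamma(B)\le\lambda B^2/16+C\eta\qquad\text{for all }B\ge0 .
\]

We use Talagrand's inequality in the following form \cite{Bousquet}. For a separable class of functions bounded by $M$ and with variances at most $\sigma^2$, the supremum $\Omega$ of $|P_n-P|$ satisfies $\Omega\le2\E\Omega+C(\sigma\sqrt{y/n}+My/n)$ with probability at least $1-e^{-y}$. By \eqref{basic}, we may take $M=\sigma^2=1/p$. Apply the inequality with $B_l^2=2^l\eta/\lambda$ and $y=t+l+1$, for $l=0,1,\dots$. With probability at least $1-e^{-t}$, for all $l$,
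\[
\Omega_\gamma(B_l)\le\lambda B_l^2/16+C(l+1)\eta\le\lambda B_l^2/8+C\eta .
\]
Every $f\in\cF$ lies in some $\cF_{B_l}$ with $B_l^2\le2\|h\|^2+\eta/\lambda$. On this event, therefore,
\[
|(P_n-P)\,w\Phi_A^\gamma(f(X))|\le\lambda\|h\|^2/4+C\eta\qquad\text{for all }f\in\cF .
\]
The estimator maximizes $P_nw\Phi_A^\gamma(f(X))-\lambda\|h\|^2/2$. Hence $\mathcal U_\gamma(\hat f_{\lambda,\gamma})\ge\mathcal U_\gamma(f)-\lambda\|h\|^2-C\eta$ for all $f\in\cF$. By \eqref{basic}, replacing $\mathcal U_\gamma$ by $\mathcal U_0$ costs at most $2\gamma\le2\eta$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}

Integrating the tail bound of Theorem \ref{thm:oracle} and using \eqref{basic}, we get
\begin{equation}\label{expect}
\mathcal E_B(\hat f_{\lambda,\gamma})\le\min\big\{2,\;\lambda B^2+CD/(\lambda N)+C\sqrt{K/N}\big\}.
\end{equation}
With $D=\ell$ and the stated $\lambda$, this is the upper bound.

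For the lower bound, let $a_0=(-1,\dots,-1)$ and use the design
\begin{equation}\label{design}
\pi(a|x)=p\quad(a\ne a_0),\qquad\pi(a_0|x)=1-(2^K-1)p\ge p .
\end{equation}
Let $X$ be uniform on $m$ points $z_1,\dots,z_m$ supplied by richness. Any values $v_1,\dots,v_m\in\mathbb R^K$ at these points are interpolated by some $h$ with $\|h\|^2\le\frac{10}9\sum_q\|v_q\|^2$. Conversely, every $h$ satisfies $\sum_q\|h(z_q)\|^2\le1.1\|h\|^2$.

Fix $\mathcal C\subset\cA\setminus\{a_0\}$ of size $L\ge2$. For $\omega\in\mathcal C^m$, let $Y$ given $X=z_q$ and $A=a$ be Bernoulli with mean $1/2+\delta\,\I(a=\omega_q)$, where
\[
\delta=\min\Big\{\frac14,\sqrt{\frac{m\log L}{25N}}\Big\}.
\]
These distributions lie in $\mathcal P(p)$. They share the same $\pi$ and the same $g=1/2+2^{-K}\delta$. By Proposition \ref{prop:value},
\[
\E\,\cR(\hat f)-\cR^*=\frac\delta m\sum_q\mathbb P\{d_{\hat f}(z_q)\ne\omega_q\}.
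\]

Draw $\omega$ uniformly. Fix $q$ and the other coordinates of $\omega$, and let $s=\mathbb P\{d_{\hat f}(z_q)=\omega_q\}$. Compare the sample law with the law in which all means at $z_q$ equal $1/2$. The divergence is at most $4N\delta^2/m$ for every $\omega_q$. Under the comparison law, the same procedure finds $\omega_q$ with probability at most $1/L$. If $s\ge3/4$, data processing would give
\[
\frac4{25}\log L\ge\frac{4N\delta^2}m\ge\frac34\log\frac{3L}4+\frac14\log\frac L{4(L-1)}\ge\frac16\log L,
\]
which is false. The last inequality is checked directly for $L=2$, and for $L\ge3$ its left side is at least $\frac34\log L-0.57$. Hence $s<3/4$, and some $\omega$ has $\E\,\cR(\hat f)-\cR^*\ge\delta/4$.

We make two choices for which $\inf_{\cF_B}\cR=\cR^*$. First take $m=1$ and $\mathcal C=\cA\setminus\{a_0\}$. The constant function $\omega_1$ is optimal, and $\log L\ge K/2$. Second, if $B^2\ge5$, take $m=\lfloor B^2/5\rfloor$ and let $\mathcal C$ consist of the $K$ combinations with exactly one coordinate equal to $1$. An optimal function has $b=a_0$ and $h(z_q)=\omega_q-a_0$, with $\|h\|^2\le40m/9\le B^2$. The two lower bounds are $c\min\{1,\sqrt{K/N}\}$ and $c\min\{1,B\sqrt{\log K/N}\}$. If $B^2<5$, the first alone suffices. \qed

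\subsection{Proof of Theorem \ref{thm:exact}}

Since $B\ge2$ and $K^2\le C2^K$, we have $\sqrt{K/N}\le C\{\lambda B^2+2^K/(K\lambda N)\}$. The upper bound thus follows from \eqref{expect}.

For the lower bound, write $\hat f_{\lambda,0}=\hat h+\hat b$. This function maximizes
\[
\mathcal G(f)=\frac1{n\lambda}\sum_iw_i\Phi_{A_i}^0(f(X_i))-\frac12\|h\|^2 .
\]
Comparison with $f=0$ gives
\begin{equation}\label{normb}
\|\hat h\|^2\le\frac2{n\lambda}\sum_i(w_i)_+ .
\end{equation}
We again use the design \eqref{design}, with $X$ uniform on $m$ points supplied by richness. Let $a^*=(1,\dots,1)$. We treat the two terms separately. In both constructions $g=0$ and $|Y|\le1$.

\emph{The term $\lambda B^2$.} Let $m=2\lfloor B^2/4\rfloor$, $\delta=\min(1,\lambda m/40)$ and $a'=(-1,1,\dots,1)$. On half of the points, set $Y=\delta$ under $a^*$ and $Y=-\delta$ under $a'$. On the other half, reverse these signs. Set $Y=0$ under all other combinations. An optimal function has $b=(0,1,\dots,1)$, $h^{(1)}=\pm1$ on the support, and $h^{(k)}=0$ for $k\ge2$. It can be chosen with $\|h\|^2\le10m/9\le B^2$.

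Here $\E w_+=\delta$, so \eqref{normb} gives $\E\|\hat h\|^2\le2\delta/\lambda$. Using \eqref{riskid} and $\phi(\hat b^{(1)})+\phi(-\hat b^{(1)})\le1$, we obtain
\[
\E\,\cR(\hat f_{\lambda,0})-\cR^*\ge\delta\Big(\frac12-\frac1m\sum_q\E|\hat h^{(1)}(z_q)|\Big)\ge\delta\Big(\frac12-\sqrt{\frac{2.2\,\delta}{\lambda m}}\Big)\ge\frac\delta4 .
\]
This is at least $c\min(1,\lambda B^2)$.

\emph{The term $2^K/(K\lambda N)$.} If $N<32$, Theorem \ref{thm:minimax} already gives a constant lower bound. Assume $N\ge32$, and put
\[
y=\frac1{\lambda N},\qquad\alpha=\min\Big(1,\frac yK\Big),\qquad\delta=\frac{\min(1,2^K\alpha)}{2000}=\frac1{2000}\min\Big(1,\frac{2^K}{K\lambda N}\Big).
\]
Let $\mathcal D$ be the set of $a\ne a_0$ with at least $K/2$ coordinates equal to $-1$. Then $|\mathcal D|\ge2^{K-1}-1\ge2^K/4$. Independently of $X$, let $Y$ be Bernoulli with mean $\delta$ under $a^*$, equal to $-\delta$ under $a_0$, uniform on $\{-1,1\}$ under each $a\in\mathcal D$, and zero otherwise. The constant function $a^*$ is optimal, and $\cR^*=-\delta$.

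Let $n_*$ and $n_{\mathcal D}$ count the subjects with $Y=1$ who received $a^*$ and a combination in $\mathcal D$, respectively. These are exactly the subjects with positive weight, and that weight is $1/p$. Both counts are binomial, with $\E n_*=N\delta$ and $\E n_{\mathcal D}\ge N2^K/8\ge16$. Take $m\ge4n^2$. By the inequalities of Markov and Chebyshev and a union bound, with probability at least $1/4$,
\begin{equation}\label{event}
n_*\le4N\delta,\qquad n_{\mathcal D}\ge N2^K/16,\qquad X_1,\dots,X_n\text{ are distinct}.
\end{equation}
We work on this event and show that the estimator sacrifices the optimal intercept in order to fit noise.

Let $F(\beta)=\max_{0\le s\le1}(ys-\beta s^2/2)$. Take $b=0$, and let $h$ interpolate $sA_i$ at the subjects with positive weight and zero at all other support points. Optimizing over $s$ shows that
\begin{equation}\label{cand}
\max_{\cF}\mathcal G\ge(n_*+n_{\mathcal D})F(10K/9).
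\end{equation}
Now consider any $f$ with $\min_kb^{(k)}\ge3/4$. If $A_i\in\mathcal D$ and $\Phi_{A_i}^0(f(X_i))=s>0$, then $|h^{(k)}(X_i)|\ge s+3/4\ge7s/4$ for at least $K/2$ indices $k$. Thus $\|h(X_i)\|^2/1.1\ge4Ks^2/3$. Since $\|h\|^2\ge\sum_i\|h(X_i)\|^2/1.1$, it follows that
\begin{equation}\label{comp}
\mathcal G(f)\le n_*y+n_{\mathcal D}F(4K/3).
\end{equation}
The maximizer in $F(4K/3)$ is $\min\{1,3y/(4K)\}\ge3\alpha/4$. Hence
\[
F(10K/9)-F(4K/3)\ge K\alpha^2/16 .
\]
Taking $s=0$ or $s=1$ also gives $y-F(10K/9)\le\min(y,5K/9)\le K\alpha$. By \eqref{event}, the right side of \eqref{cand} exceeds that of \eqref{comp} by at least
\[
NK\alpha\,(2^K\alpha/256-4\delta)>0 .
\]
Every maximizer therefore has $\min_k\hat b^{(k)}<3/4$, and so $\Phi_{a^*}^0(\hat f_{\lambda,0}(x))\le3/4+\|\hat h(x)\|$ for all $x$.

By \eqref{normb}, $m^{-1}\sum_q\|\hat h(z_q)\|\le\sqrt{2.2/(\lambda pm)}$, which is at most $1/8$ if $m$ is chosen large enough. Identity \eqref{riskid} then gives $\cR(\hat f_{\lambda,0})-\cR^*\ge\delta/8$ on the event \eqref{event}. This difference is always nonnegative, so its expectation is at least $\delta/32$. The larger of the two lower bounds proves the first claim, and minimizing over $\lambda$ gives the second. \qed

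\end{document}
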